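\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{propos}{Proposition}

\begin{document}
\title{Blind Compressed Sensing Over an Arbitrary\\ Union of Subspaces in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that signals from an unknown union of subspaces can be recovered from compressive measurements in polynomial time, with no assumption on the subspaces or on the coefficients. Each of $N$ arbitrary signals is measured by its own subgaussian matrix. Fix any integer $d$. Given polynomially many signals and $O(k(L/\eta)^{1/d}+\log N)$ measurements of each, all but a fraction $\eta$ of the signals are estimated, individually, almost as well as by projecting the uncompressed signal onto the best union of $L$ subspaces of dimension $k$. The guarantee tolerates noise. For noiseless signals that obey the model it gives arbitrary precision from a fixed set of measurements. Under spark, richness and non--degeneracy conditions, the true dictionary blocks and all the signals are recovered as well. A second algorithm handles sensing rows drawn from any bounded distribution. For inpainting in dimension $n$, with $k\le n^{1-c}$ and $L$ polynomial in $n$, it restores all but a vanishing fraction of the pixels from a vanishing fraction of them, without incoherence.
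\end{abstract}

\section{Introduction}
Dictionary learning (DL) seeks a matrix $D$ under which given signals $x_1,\dots,x_N\in\R^n$ have sparse representations $x_i\approx Ds_i$. In the one--block--sparse model, $D$ consists of $L$ blocks of at most $k$ atoms, and each signal uses a single block. The signals then lie near a union of subspaces $U_1,\dots,U_L$. When the signals are fully observed, algebraic conditions on $D$ and on the coefficients make the dictionary unique \cite{aharon}.

In blind compressed sensing (blind CS) \cite{gleichman}, neither the dictionary nor the signals are observed. Silva, Chen, Eldar, Sapiro and Carin \cite{silva}, motivated by image inpainting, studied the one--block--sparse model with measurements
\begin{align}
y_i=A_ix_i,\qquad A_i\in\R^{m\times n},
\end{align}
where the sensing matrix changes from signal to signal. If the assignment of signals to blocks were known, each block would pose a low--rank recovery problem. Their uniqueness argument finds the assignment by exhaustive rank tests, and their practical algorithm has only a local guarantee. They leave open recovery at reasonable computational cost, and the treatment of noise. As noted in \cite{radha}, the rank tests cannot be run directly on compressed data. The difficulty is circular: clustering seems to require the signals, and recovering the signals seems to require the clusters.

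Much is now known about identifiability \cite{radha,pimentel,tachella}. Efficient algorithms, however, rest on geometric or probabilistic assumptions. The method of \cite{eriksson} needs incoherent and separated subspaces, and superpolynomially many signals at low sampling rates. The analyses of sparse subspace clustering in \cite{charles,tsakiris} need separated subspaces and well--spread coefficients. The efficient method in \cite{radha} needs an incoherent dictionary, random coefficients, and sensing rows shared by all signals. For a single subspace, most entries can be completed with no assumption beyond the rank \cite{kelner}. Applied to a union, this requires at least $kL$ entries per signal, which is no compression once the dictionary is overcomplete. Ongie \emph{et al.} \cite{ongie} observed that lifting the data to tensors of order $d$ should reduce $kL$ to about $kL^{1/d}$, and proved identifiability in the lifted space for generic subspaces. The same trade--off appears in \cite{bhaskara} for fully observed, randomly perturbed data.

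In this paper, we show that this trade--off is attained in polynomial time, from compressive measurements, for \emph{every} collection of signals. With subgaussian sensing, our estimates satisfy
\begin{align}
\|\widehat x_i-x_i\|^2\le(1+O(\epsilon))\min_\ell\dist(x_i,U_\ell)^2
\end{align}
for all but a small fraction of the signals, up to a noise term and a numerical tolerance (Theorem \ref{thm:main}). The subspaces may intersect or nearly coincide. The coefficients may be arbitrarily ill--conditioned, and any number of signals may be outliers. The tolerance affects only the running time, and only logarithmically.

The circularity is avoided by not clustering. We learn a dictionary with more and larger blocks, which serves the signals as well as the true one. Some relaxation is needed, since deciding whether data lie in $L$ subspaces is NP--hard already for $n=3$, $k=2$ \cite{megiddo}. Under conditions of the kind used in \cite{aharon,silva}, with a larger spark, the true blocks can be extracted afterwards (Theorem \ref{thm:unique}). For sensing rows with an arbitrary bounded distribution, including pixel masks, we recover almost all entries with $\sqrt{nk}$ in place of $k$ (Theorem \ref{thm:inpaint}). To our knowledge, these are the first polynomial--time guarantees for overcomplete blind CS, or for high--rank matrix completion, that give arbitrary precision on an arbitrary union of subspaces.

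Several ingredients are borrowed. Our dictionary update is a low--rank, regularized relative of radial isotropic position \cite{tyler,forster}. That position was linked to subspace recovery in \cite{hardt} and computed by spectral updates in \cite{dtk}. It was combined with correlation arguments in \cite{dvir}. Reweighting by squared linear forms is a device from sum--of--squares rounding \cite{barak}. Independent projections were used to estimate covariances in \cite{krishnamurthy}, and the trimming in Section \ref{sec:inpaint} follows the idea of \cite{dunagan}. The new point is that these operations can be carried out, to any relative precision, on signals that are never observed.

Section \ref{sec:problem} formulates the problem, and Section \ref{sec:results} gives the recovery and uniqueness results. The algorithm is described in Section \ref{sec:alg} and analyzed in Section \ref{sec:conv}. Section \ref{sec:inpaint} treats inpainting, and Section \ref{sec:conclusion} concludes.

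\section{Problem formulation}
\label{sec:problem}
\subsection{Preliminaries}
We observe the matrices $A_i$ and the vectors
\begin{align}
y_i=A_ix_i+\sigma_ig_i,\qquad i=1,\dots,N. \label{eq:model}
\end{align}
The signals $x_i\ne0$ and the noise levels $\sigma_i\ge0$ are unknown, and are fixed before the $A_i$ are drawn. The rows of all the $A_i$ are independent copies of a random vector $a$. The $g_i$ are independent standard Gaussian vectors, independent of the $A_i$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Running times count real arithmetic operations, with a symmetric eigendecomposition counted as polynomially many operations.

\noindent{\bf Definition 1 (Subgaussian sensing).} The sensing is subgaussian if $\E a=0$, $\E aa^\top=I$ and $\|\ip av\|_{\psi_2}\le\kappa\|v\|$ for all $v$.

Gaussian and random sign matrices are examples. Subgaussian sensing is assumed until Section \ref{sec:inpaint}. The letters $C$ and $c$ denote positive constants that depend only on $\kappa$ and may change from line to line.

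We will need a uniform law of large numbers. Let $Z_1,\dots,Z_N$ be independent, not necessarily identically distributed. Let $f_\theta(Z)\in[-H,H]$ be computable from $Z$ and $\theta\in\R^p$ with $s$ arithmetic operations and comparisons. Then, with probability at least $1-\beta$,
\begin{align}
\sup_\theta\Big|\frac1N\sum_i\big(f_\theta(Z_i)-\E f_\theta(Z_i)\big)\Big|\le CH\sqrt{\frac{ps\log N+\log(1/\beta)}N}. \label{eq:vc}
\end{align}
Indeed, the sets $\{f_\theta>t\}$ have VC dimension $O(ps)$ by the Goldberg--Jerrum theorem \cite[Thm.~8.4]{anthony}. One applies the VC inequality, whose proof by symmetrization uses only independence, and integrates over $t$.

\subsection{Formulation as a covering problem}
A \emph{batch} $(B,b)$ of signal $i$ consists of $q$ rows of $A_i$ and the corresponding entries of $y_i$. Fix $\epsilon\in(0,1]$.

\noindent{\bf Definition 2 (Faithful batch).} The batch is faithful on a subspace $V$ if, for all $v\in V$ and $t\in\R$, the quantities $\|tb-Bv\|^2/q$ and $\|tx_i-v\|^2+t^2\sigma_i^2$ are within a factor $1+\epsilon$ of each other.

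For a fixed $V$ with $\dim V<r$, and $q\ge Cr/\epsilon^2$,
\begin{align}
P[\text{the batch is not faithful on }V]\le2e^{-c\epsilon^2q}. \label{eq:faithful}
\end{align}
This is the singular value bound for matrices with independent isotropic subgaussian rows \cite[Thm.~4.6.1]{vershynin}, applied to the rows $(a,g)\in\R^{n+1}$ on the span of $V\times\{0\}$ and $(x_i,\sigma_i)$.

Let $\mathcal V$ be a finite list of subspaces, regarded as the blocks of a dictionary. To \emph{decode} a batch is to find the minimizer $\widehat x_i$ of $\|b-Bv\|$ over the union of the blocks. This takes one least--squares problem per block. If the batch is faithful on every block, then Definition 2 gives
\begin{align}
\|\widehat x_i-x_i\|^2+\sigma_i^2\le(1+\epsilon)\frac{\|b-B\widehat x_i\|^2}q\le(1+\epsilon)^2\Big(\min_{V\in\mathcal V}\dist(x_i,V)^2+\sigma_i^2\Big). \label{eq:decode}
\end{align}
It therefore suffices to find a short list of low--dimensional subspaces that passes close to most signals.

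\begin{table}[htb]
\caption{Notation}
\centering
\begin{tabular}{rl}
\hline
$L,\ k$ & Number and maximum size of the reference blocks $U_\ell$\\
$r$ & Bound on the size of the learned blocks\\
$d$ & Number of levels in a trial\\
$\eta,\ \alpha=\eta/L$ & Fraction of exceptional signals, in total and per block\\
$\epsilon,\ \delta,\ \beta$ & Excess error, numerical tolerance, failure probability\\
$q$ & Number of rows in a batch\\
$\gamma=r^{-d}$ & Fraction of signals gained by a successful trial\\
\hline
\end{tabular}
\end{table}

\section{Recovery and uniqueness results}
\label{sec:results}
\begin{thm}[{\bf Blind recovery of arbitrary signals}]
\label{thm:main}
Let $k,L,d$ be positive integers, $\epsilon,\eta,\delta\in(0,1]$ and $\beta\in(0,1/2]$, and set
\begin{align}
r=\big\lceil10^7\,\epsilon^{-2}k\,(L/\eta)^{1/d}\big\rceil. \label{eq:r}
\end{align}
Consider the model (\ref{eq:model}) with subgaussian sensing, and assume that
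\begin{itemize}
\item[(i)] $m\ge C\epsilon^{-2}\big(r+\log(N/\beta)\big)$;
\item[(ii)] $N\ge(nr^d)^{Cd}\log(1/\beta)$.
\end{itemize}
Then Algorithm 1 returns a dictionary of at most $r^{2d^2}\log(1/\beta)$ blocks of size less than $r$, and one--block--sparse estimates $\widehat x_i$, with the following property. For any fixed subspaces $U_1,\dots,U_L$ of dimension at most $k$, with probability at least $1-\beta$, all but at most $\eta N$ indices satisfy
\begin{align}
\|\widehat x_i-x_i\|^2\le(1+7\epsilon)\min_\ell\dist(x_i,U_\ell)^2+7\epsilon\sigma_i^2+4\delta^2\|x_i\|^2. \label{eq:main}
\end{align}
The running time is $N\,r^{2d^2}\operatorname{poly}(n,m)\log(1/\beta)\log(2/\delta)$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\tau_i^2=\sigma_i^2+\delta^2\|x_i\|^2$. Proposition \ref{prop} below shows that, with probability at least $1-3\beta/4$, the learned list $\mathcal V$ satisfies
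\begin{align}
\min_{V\in\mathcal V}\dist(x_i,V)^2\le(1+\epsilon)\min_\ell\dist(x_i,U_\ell)^2+\epsilon\tau_i^2 \label{eq:cover}
\end{align}
for all but $\eta N$ indices. The algorithm decodes batches that were not used to learn $\mathcal V$. Since $|\mathcal V|\le N$, (\ref{eq:faithful}) and a union bound show that all these batches are faithful on all blocks with probability at least $1-\beta/4$. Substituting (\ref{eq:cover}) into (\ref{eq:decode}) and using $(1+\epsilon)^3\le1+7\epsilon$ gives (\ref{eq:main}). The size of $\mathcal V$ and the running time follow from the loop bounds in Algorithm 1.
\end{proof}

The reference subspaces are not given to the algorithm, so they may be taken to be the best ones for the uncompressed data. Some exceptional signals must be allowed, because a signal that is alone in its block cannot be recovered when $m<n$. If $L/\eta$ is polynomial in $n$ and $\epsilon$ is fixed, then for every $c>0$ a constant $d$ gives polynomial time with $m=O(kn^c+\log N)$. The choice $d=\lceil\log(2L/\eta)\rceil$ gives $m=O(k+\log N)$, the usual rate for a known dictionary, with quasi--polynomially many signals.

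To recover the blocks themselves, they must be identifiable. Recall that the \emph{spark} of a matrix is the least size of a dependent set of columns; it is infinite if there is none.

\begin{thm}[{\bf Recovery of the true dictionary}]
\label{thm:unique}
Let $D=[D[1]\cdots D[L]]$, where $D[\ell]$ is a basis of a subspace $U_\ell$ of dimension $k_\ell\le k$. Let $\omega_1,\dots,\omega_L$ partition the indices, with $x_i\in U_\ell$ for $i\in\omega_\ell$, and let all $\sigma_i=0$. Assume the conditions of Theorem \ref{thm:main} with $\epsilon=1$, and also the following.
\begin{itemize}
\item[(i)] {\bf Spark:} $\operatorname{spark}(D)\ge r+k$.
\item[(ii)] {\bf Richness:} $|\omega_\ell|\ge2\eta N$ for all $\ell$.
\item[(iii)] {\bf Non--degeneracy:} any $k_\ell$ signals indexed by $\omega_\ell$ are linearly independent.
\end{itemize}
Let $\Delta\in(0,1]$ be a known lower bound on the least singular value of every independent set of at most $r$ normalized signals, and let $\delta_0\in(0,1]$. Then, with probability at least $1-2\beta$, one can find the partition exactly, and every $U_\ell$ and every $x_i$ to relative accuracy $\delta_0$. The time is polynomial in $N$, $m$ and $\log(2/(\delta_0\Delta))$.
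\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Run Algorithm 1 with $\delta=\delta_0\Delta^2/(40\sqrt r)$, and assume the events in the proof of Theorem \ref{thm:main}. Write $J'=|\mathcal V|$. \emph{Accept} signal $i$ if its decoding batch satisfies $\|b-B\widehat x_i\|\le2\delta\|b\|$. By (\ref{eq:decode}) and faithfulness, every signal obeying (\ref{eq:cover}) is accepted, and every accepted signal has $\|\widehat x_i-x_i\|\le4\delta\|x_i\|$. Its normalized estimate is thus within $8\delta$ of the normalized signal. Since $8\delta\sqrt r<\Delta/2$, we can decide whether any $r$ or fewer accepted signals are independent, by comparing the least singular value of their normalized estimates with $\Delta/2$.

Group the accepted signals into $J'$ classes, according to the block chosen by the decoder. Any $r$ estimates in one class are dependent, so the true signals of a class have rank less than $r$. Call $U_\ell$ \emph{full} in a class if the class contains $k_\ell$ members of $\omega_\ell$. By (iii), the span of the class then contains $U_\ell$. The full subspaces have total dimension less than $r$. Otherwise some of them would have total dimension between $r$ and $r+k-1$, and by (i) the class would have rank at least $r$. Hence, again by (i), the full subspaces form a direct sum. Fewer than $kL$ members of the class come from subspaces that are not full.

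From each class, repeatedly remove a circuit (a minimal dependent set) until the remainder is independent. A circuit that involves only full subspaces lies in a single $\omega_\ell$, and by (iii) it spans $U_\ell$. Call such a circuit \emph{pure}. In total, at most $kLJ'$ circuits are not pure. So at most $\eta N+rkLJ'+rJ'$ signals lie outside pure circuits. The bound on $N$ and $L/\eta\le r^d$ give $\eta N>3rkLJ'$. By (ii), each $U_\ell$ is therefore spanned by more than $kLJ'$ of the removed circuits, and no other subspace is. Spans of circuits can be compared by the rank tests above. This yields a basis of signals for each $U_\ell$.

Let $\widehat U_\ell$ be spanned by the estimates of that basis. The sine of the largest angle between $\widehat U_\ell$ and $U_\ell$ is at most $\delta'=8\delta\sqrt k/\Delta\le\delta_0\Delta/5$. Decode a spare batch of every signal with the blocks $\widehat U_\ell$. With probability at least $1-\beta$, (\ref{eq:decode}) gives $\|\widehat x_i-x_i\|\le2\delta'\|x_i\|$ for all $i$. The selected block $\ell'$ then satisfies $\dist(x_i,U_{\ell'})\le4\delta'\|x_i\|<\Delta\|x_i\|$. By the definition of $\Delta$, this forces $x_i\in U_{\ell'}$. Distinct blocks intersect trivially by (i), so the label is correct.
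\end{proof}

A positive $\Delta$ always exists. It enters the running time through its logarithm, and has no effect on the number of signals or measurements.

\section{Algorithm}
\label{sec:alg}
The algorithm alternates between two updates. The first shrinks a low--dimensional subspace until the normalized, weighted signals have no dominant direction. That subspace becomes a dictionary block. The second reweights the signals by their squared correlation with a randomly chosen signal. After the first update, the average squared correlation is $O(1/r)$. Among signals for which some $k$--dimensional subspace beats the new block, it is of order at least $\epsilon^2/k$. Their share of the weight can therefore be multiplied by about $\epsilon^2r/k$, and this cannot happen $d$ times.

If $r>n$ we take $\mathcal V=\{\R^n\}$, so assume $r\le n$. Put
\begin{align}
\gamma=r^{-d},\qquad q=\big\lceil C\epsilon^{-2}(r+\log(N/\beta))\big\rceil,\qquad J=\big\lceil8(2/\gamma)^d\log(1/\beta)\big\rceil .
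\end{align}
The measurements of each signal are split into a \emph{fitting} batch, a \emph{center} batch, a \emph{decoding} batch, a spare batch (used only in Theorem \ref{thm:unique}), and $2d$ single rows called \emph{probes}. As $d\le\log N$, this uses $O(q)$ rows.

Let $\mathcal T$ be the set of symmetric matrices $T$ with $0\prec T\preceq I$ and $\operatorname{rank}(I-T)<r$. The block associated with $T$ is $V(T)=\operatorname{range}(I-T)$. Since $T$ preserves $V(T)$ and is the identity on its orthogonal complement,
\begin{align}
\dist(x,V(T))\le\|Tx\|\quad\text{for all }x. \label{eq:distT}
\end{align}

\subsection{Moment estimates}
Given $T$, let $\tilde x_i$ be the least--squares fit in $V(T)$ to the fitting batch $(B,b)$ of signal $i$, of minimum norm if there are several. Define
\begin{align}
\nu_i^2=\|T\tilde x_i\|^2+\big(\|b-B\tilde x_i\|^2+\delta^2\|b\|^2\big)/q .
\end{align}
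Any other row $a$ of $A_i$, with measured value $y$, gives the vector
\begin{align}
\widehat u=T\big(\tilde x_i+a\,(y-a^\top\tilde x_i)\big)/\nu_i, \label{eq:uhat}
\end{align}
taken to be zero if $\nu_i=0$. Let $\widehat u_{i,j}(T)$ be the vector obtained from the $j$--th probe. Given matrices $T_h\in\mathcal T$ and vectors $z_h$ for $h<t$, put
\begin{align}
\widehat w_t(i)&=\prod_{h<t}\ip{z_h}{\widehat u_{i,2h-1}(T_h)}\,\ip{z_h}{\widehat u_{i,2h}(T_h)},\\
\widehat W_t&=\frac1N\sum_i\big[\widehat w_t(i)\big]_H,\qquad
\widehat M_t(T)=\frac1N\sum_i\big[\widehat w_t(i)\,\widehat u_{i,2t-1}(T)\,\widehat u_{i,2t}(T)^\top\big]_H .
\end{align}
Here $[\cdot]_H$ clips each entry to $[-H,H]$, with $H=n^{O(d)}$ specified in Section \ref{sec:conv}. The matrix $\widehat M_t(T)$ is then replaced by its symmetric part.

\subsection{Dictionary update}
Let $v$ be a unit eigenvector for the largest eigenvalue of $\widehat M_t(T)$. Set
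\begin{align}
Q'=T\big(I-\tfrac34vv^\top\big)T,\qquad Q''=\min(Q'/\lambda,\,I),\qquad T\leftarrow(Q'')^{1/2}, \label{eq:update}
\end{align}
where $\lambda$ is the $r$--th smallest eigenvalue of $Q'$ and the minimum acts on eigenvalues. Fewer than $r$ eigenvalues of $Q''$ differ from one, so $T$ stays in $\mathcal T$. The block size thus stays bounded however many updates are made.

\subsection{Weight update}
Draw an index $i$ uniformly at random. The \emph{center} $z_t$ is the average of the vectors (\ref{eq:uhat}), with $T=T_t$, over the $q$ rows of the center batch of signal $i$.

\begin{algorithm}[htb]
\caption{-- Blind recovery by shrinking and reweighting}
\begin{algorithmic}
\STATE {\bf Initialization:} $\mathcal V=\emptyset$
\FOR{each of $J$ trials}
\FOR{level $t=1,\dots,d$}
\STATE -- Set $T=I$
\STATE -- While $\lambda_{\max}(\widehat M_t(T))>20\widehat W_t/r$, apply (\ref{eq:update}), at most $\lceil r\log(1+\delta^{-2})\rceil$ times
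\STATE -- Set $T_t=T$ and add $V(T_t)$ to $\mathcal V$
\STATE -- Draw the center $z_t$
\ENDFOR
\ENDFOR
\STATE Decode the decoding batch of every signal with $\mathcal V$
\end{algorithmic}
\end{algorithm}

\section{Convergence result}
\label{sec:conv}
\begin{propos}[{\bf Global guarantee for Algorithm 1}]
\label{prop}
Under the conditions of Theorem \ref{thm:main}, with probability at least $1-3\beta/4$, inequality (\ref{eq:cover}) holds for all but at most $\eta N$ indices.
\end{propos}

\begin{proof}[Proof of Proposition \ref{prop}]
We first relate the estimated moments to those of the true signals. We then analyze the two updates.

\medskip\noindent{\bf Normalization:}
Fix $T\in\mathcal T$ and let $\rho_i^2=\|Tx_i\|^2+\tau_i^2$. Call $i$ \emph{regular} for $T$ if its fitting batch is faithful on $V(T)$. For regular $i$, write $R^2=\|b-B\tilde x_i\|^2/q$. By (\ref{eq:decode}) and (\ref{eq:distT}),
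\begin{align}
\|x_i-\tilde x_i\|^2+\sigma_i^2\le2R^2\le4\rho_i^2. \label{eq:resid}
\end{align}
Hence $\|T\tilde x_i\|\le3\rho_i$. Also $\delta^2\|b\|^2/q\le2\tau_i^2$, so $\nu_i^2\le13\rho_i^2$. Conversely,
\[
\rho_i^2\le2\|T\tilde x_i\|^2+2\|x_i-\tilde x_i\|^2+\sigma_i^2+\delta^2\|x_i\|^2\le2\|T\tilde x_i\|^2+4R^2+2\delta^2\|b\|^2/q\le4\nu_i^2 .
\]
Define $u_i(T)=Tx_i/\nu_i$ for regular $i$, and $u_i(T)=Tx_i/\rho_i$ otherwise. In both cases
\begin{align}
u_i(T)=\theta_i\,Tx_i/\rho_i\quad\text{with}\quad\tfrac14\le\theta_i\le2,\qquad\text{so that}\quad\|u_i(T)\|\le2. \label{eq:theta}
\end{align}
Condition on the fitting batch of a regular $i$. Since $\E aa^\top=I$, the vector (\ref{eq:uhat}) has mean $u_i(T)$. The random part of $\ip v{\widehat u}$ is the product of $\ip{Tv}a$ and $(y-a^\top\tilde x_i)/\nu_i$. These factors are subgaussian with norms at most $\kappa\|v\|$ and $C$, by (\ref{eq:resid}) and $R\le\nu_i$. Therefore, for a constant $C_1$,
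\begin{align}
\|\ip v{\widehat u-u_i(T)}\|_{\psi_1}\le C_1\|v\|,\qquad\operatorname{Cov}(\widehat u)\preceq C_1I. \label{eq:cov}
\end{align}
These bounds do not depend on the conditioning of $T$, which is why $m$ and $N$ do not depend on $\delta$.

\medskip\noindent{\bf Accuracy of the moments:}
Define
\[
w_t(i)=\prod_{h<t}\ip{z_h}{u_i(T_h)}^2,\qquad M_t(T)=\frac1N\sum_iw_t(i)\,u_i(T)u_i(T)^\top .
\]
For a set $\mathcal I$ of indices write $w_t(\mathcal I)=N^{-1}\sum_{i\in\mathcal I}w_t(i)$, and let $W_t$ be the weight of all indices. We claim that, with probability at least $1-\beta/2$ over the fitting batches and probes, the following hold.
\begin{itemize}
\item[(a)] For every $T\in\mathcal T$, at most $\gamma N/2$ indices are not regular.
\item[(b)] For all $t\le d$, all $T_1,\dots,T_{t-1},T\in\mathcal T$ and all $z_h$ with $\|z_h\|\le n$, we have $|\widehat W_t-W_t|\le\gamma/r$ and $\|\widehat M_t(T)-M_t(T)\|\le\gamma/r$.
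\end{itemize}
Put $S=((4+C_1)n^2)^{2d}$, $\zeta=\gamma/(3nr)$ and $H=S/\zeta$. As $r\le n$, both $H$ and $1/\zeta$ are $n^{O(d)}$.

Let $Z_i$ consist of $x_i$, $\sigma_i$, the probes with their values, and the Gram matrix of the columns of the fitting batch $[B\ b]$. Given $Z_i$ and the parameters, regularity and each clipped summand can be computed with $d\,n^{O(1)}$ arithmetic operations and comparisons. This is because projections, pseudoinverses and semidefiniteness tests need only Gaussian elimination, and $\nu_i$ occurs only through $\nu_i^2$. So (\ref{eq:vc}) applies with $ps=d^2n^{O(1)}$.

For fixed $T$, an index fails to be regular with probability at most $1/N$, by (\ref{eq:faithful}). By (\ref{eq:vc}) and the bound on $N$, with probability at least $1-\beta/4$ the fraction of irregular indices is at most $\zeta/(2dH)$ for every $T$. This gives (a). Condition on such fitting batches.

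Consider $\widehat W_t$ or one entry of $\widehat M_t(T)$ before symmetrization. Let $X_i$ be its $i$--th summand before clipping, and $\mu_i$ the corresponding summand of $W_t$ or $M_t(T)$. By (\ref{eq:theta}), $|\mu_i|\le(2n)^{2d}\le H$. Suppose $i$ is regular for all of $T_1,\dots,T_{t-1},T$. Then $X_i$ is a product of at most $2d$ independent factors, so $\E X_i=\mu_i$, and $\E X_i^2\le S$ by (\ref{eq:cov}). Clipping changes its mean by at most $S/H=\zeta$. The remaining indices form a fraction at most $\zeta/(2H)$, and add at most $\zeta$ to the bias. By (\ref{eq:vc}), with probability at least $1-\beta/4$, all the clipped averages are within $\zeta$ of their means, uniformly in the parameters. Every entry thus has error at most $3\zeta=\gamma/(nr)$, which gives (b).

From now on we condition on fitting batches and probes that satisfy (a) and (b).

\medskip\noindent{\bf Dictionary update:}
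Suppose that $W_t\ge\gamma$ and that $\|z_h\|\le n$ for $h<t$. We show that
\begin{align}
\|M_t(T_t)\|\le24W_t/r. \label{eq:spread}
\end{align}
Let $p_i=w_t(i)/(NW_t)$, so that $\sum_ip_i=1$. For $0\prec Q\preceq I$ define
\begin{align}
\Phi(Q)=\sum_ip_i\log\Big(1+\frac{x_i^\top Qx_i}{\tau_i^2}\Big)-\frac1r\log\det Q .
\end{align}
Then $\Phi\ge0$ and $\Phi(I)\le\log(1+\delta^{-2})$. The errors in (b) are at most $W_t/r$. So whenever an update is made, $v^\top M_t(T)v\ge16W_t/r$, and (\ref{eq:theta}) gives
\[
\sum_ip_i\ip v{Tx_i}^2/\rho_i^2\ge4/r .
\]
We have $x_i^\top Q'x_i=\|Tx_i\|^2-\frac34\ip v{Tx_i}^2$ and $\det Q'=\frac14\det T^2$. Using $\log(1-s)\le-s$,
\[
\Phi(Q')\le\Phi(T^2)-\frac3r+\frac{\log4}r<\Phi(T^2)-\frac1r .
\]
At most $r$ eigenvalues of $Q'$ differ from one, so $\det Q''=\lambda^{-r}\det Q'$. Passing from $Q'$ to $Q''$ thus lowers the second term of $\Phi$ by $\log(1/\lambda)$. It raises the first term by at most the same amount, since $Q''\preceq Q'/\lambda$ and $\lambda\le1$. Each update therefore lowers $\Phi$ by more than $1/r$, and the loop ends before reaching its cap. At that point $\lambda_{\max}(\widehat M_t)\le20\widehat W_t/r$, and (b) gives (\ref{eq:spread}).

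\medskip\noindent{\bf Weight update:}
Fix a subspace $U$ of dimension at most $k$. Say that $T$ \emph{serves} $i$ if
\begin{align}
\|Tx_i\|^2\le(1+\epsilon)\dist(x_i,U)^2+\epsilon\tau_i^2. \label{eq:serve}
\end{align}
Consider one trial. Let $\mathcal I$ be the set of indices not served by any $T_t$ of an earlier trial, and suppose that $|\mathcal I|>\alpha N$, where $\alpha=\eta/L$. Put $K=2048k/\epsilon^2$, so that $r\ge4800K\alpha^{-1/d}$. Call level $t$ \emph{sound} if $\|z_h\|\le n$ for $h<t$ and
\begin{align}
w_t(\mathcal I)\ge\alpha(8K)^{1-t},\qquad W_t\le(200/r)^{t-1},\qquad\max_iw_t(i)\le25^{t-1}. \label{eq:sound}
\end{align}
Level $1$ is sound. Level $d+1$ cannot be sound, because $w_{d+1}(\mathcal I)\le W_{d+1}$ and $\alpha(8K)^{-d}>(200/r)^d$.

We claim that if level $t\le d$ is sound, then either $T_t$ serves at least $\gamma N$ members of $\mathcal I$, or level $t+1$ is sound with conditional probability at least $\gamma/2$.

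By (\ref{eq:sound}), $W_t\ge\gamma$, so (\ref{eq:spread}) holds. Moreover, any set $\mathcal S$ of indices satisfies
\begin{align}
w_t(\mathcal S)\ge\frac{w_t(\mathcal I)}{32K}\quad\Longrightarrow\quad|\mathcal S|\ge\alpha(200K)^{-t}N\ge2\gamma N. \label{eq:count}
\end{align}
Let $\mathcal I'$ consist of the members of $\mathcal I$ not served by $T_t$, and put $W'=w_t(\mathcal I')$. If $W'<w_t(\mathcal I)/2$, then (\ref{eq:count}) gives the first alternative. Assume $W'\ge w_t(\mathcal I)/2$. Write $T=T_t$, $u_i=u_i(T)$, $M=M_t(T)$ and
\[
M'=\frac1N\sum_{i\in\mathcal I'}w_t(i)\,u_iu_i^\top .
\]
Let $\Pi$ be the orthogonal projector onto $TU$. Since $\|T\|\le1$, we have $\dist(Tx_i,TU)\le\dist(x_i,U)$. For $i\in\mathcal I'$, the failure of (\ref{eq:serve}) then gives
\[
\|\Pi Tx_i\|^2\ge\|Tx_i\|^2-\dist(x_i,U)^2\ge\frac\epsilon{1+\epsilon}\rho_i^2 .
\]
By (\ref{eq:theta}), $\|\Pi u_i\|^2\ge\epsilon/32$, so $\tr(\Pi M')\ge\epsilon W'/32$. As $\Pi$ has rank at most $k$,
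\[
\frac1N\sum_{i\in\mathcal I'}w_t(i)\,u_i^\top M'u_i=\|M'\|_F^2\ge\frac{(\tr\Pi M')^2}k\ge\frac{2W'^2}K .
\]
Each $u_i^\top M'u_i$ is at most $16W'$. Hence the set $\mathcal S=\{i\in\mathcal I':u_i^\top M'u_i\ge W'/K\}$ has weight at least $W'/(16K)$, and $|\mathcal S|\ge2\gamma N$ by (\ref{eq:count}).

At most $\gamma N/2$ indices are irregular for $T$, and at most $dJ\le\gamma N/2$ have been drawn before. So with probability at least $\gamma$, the drawn index $i$ lies in $\mathcal S$, is regular, and is new. Its center batch is then independent of the past. By (\ref{eq:cov}), $\xi=z_t-u_i$ has mean zero and covariance at most $C_1I/q$. We have $\tr M\le4W_t$ and $\tr M'\le4W'$, and we may take $q\ge32C_1r$. Each of the inequalities
\[
\xi^\top M\xi\le\frac{W_t}r,\qquad\xi^\top M'\xi\le\frac{W'}r,\qquad\|\xi\|^2\le\frac nr,\qquad\max_j|\ip\xi{u_j}|\le1
\]
therefore fails with probability at most $1/8$. For the first three this is Markov's inequality. For the last, Bernstein's inequality and (\ref{eq:cov}) bound the probability by $2Ne^{-cq}$. When all four hold, $\|z_t\|\le n$ and $\ip{z_t}{u_j}^2\le25$ for all $j$, and
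\begin{align*}
W_{t+1}&=z_t^\top Mz_t\le8\|M\|+2W_t/r\le200W_t/r,\\
w_{t+1}(\mathcal I)&\ge z_t^\top M'z_t\ge\Big(\sqrt{W'/K}-\sqrt{W'/r}\Big)^2\ge\frac{W'}{4K}\ge\frac{w_t(\mathcal I)}{8K}.
\end{align*}
Level $t+1$ is then sound, which proves the claim.

\medskip\noindent{\bf Repeated trials:}
Call a trial successful if it starts with $|\mathcal I|\le\alpha N$ or serves at least $\gamma N$ new indices. The second alternative of the claim is impossible at level $d$. So each trial succeeds with conditional probability at least $p=(\gamma/2)^{d-1}$. We have $Jp\ge16\gamma^{-1}\log(1/\beta)$. By the Chernoff bound, there are at least $Jp/2>1/\gamma$ successes, except with probability $e^{-Jp/8}\le\beta^{2/\gamma}$. In that case at most $\alpha N$ indices are never served.

Apply this to each of $U_1,\dots,U_L$. Since $L\le1/\gamma$, the total failure probability is at most $\beta^{2/\gamma}/\gamma\le\beta/4$. Outside a set of at most $L\alpha N=\eta N$ indices, (\ref{eq:serve}) and (\ref{eq:distT}) give (\ref{eq:cover}).
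\end{proof}

\section{Inpainting result}
\label{sec:inpaint}
In inpainting, $a$ is a random standard basis vector. Batches then need not be faithful, and some pixels are necessarily lost. For example, a signal with one nonzero pixel is usually observed as zero. We therefore measure the error by
\begin{align}
\operatorname{err}_i=P_a\big[\,|a^\top(\widehat x_i-x_i)|>\delta\,\big],
\end{align}
where $a$ is a fresh row. For uniform pixel sampling, this is the fraction of pixels not restored to accuracy $\delta$. In this section the constants are absolute, and $r$, $q$, $H$, $\zeta$ and $J$ take new values.

\begin{thm}[{\bf Blind recovery with arbitrary sensing rows}]
\label{thm:inpaint}
Let $a$ have any distribution, possibly unknown, with $\|a\|\le1$. Let all $\sigma_i=0$, and let the signals satisfy $\|x_i\|\le1$ and lie in a union of $L$ subspaces of dimension at most $k$. For an integer $d\ge1$ and $\eta,\delta\in(0,1]$, set $r=\lceil2000\sqrt{nk}\,(L/\eta)^{1/d}\rceil$, and assume that
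\begin{itemize}
\item[(i)] $m\ge C(dr+\log N)/\eta$;
\item[(ii)] $N\ge\big(r\log(2/\delta)/\eta\big)^{Cd^2}$.
\end{itemize}
Then estimates with $\E\big[\frac1N\sum_i\operatorname{err}_i\big]\le2\eta$ can be computed in time polynomial in $N$ and $m$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:inpaint}]
We keep the trials and levels of Algorithm 1, but each level now outputs a covariance matrix $\Sigma$. Put
\[
\alpha=\frac\eta L,\quad\gamma=r^{-d},\quad\zeta=\frac\gamma r,\quad q=\Big\lceil\frac{Cr}\eta\Big\rceil,\quad\tau^2=\frac{\delta^2r}{2q},\quad\Lambda=\log\Big(1+\frac q{\tau^2}\Big),\quad H=\frac{2n^2\Lambda q}r .
\]
Each signal has $d$ learning batches of $q$ rows, a prediction batch of $q-1$ rows, and a validation batch of $q'=\lceil C\log N/\eta\rceil$ rows. Learning accesses the data only by drawing uniformly random indices and reading their learning batches. For now, assume that every draw comes with fresh batches.

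\medskip\noindent{\bf State and moments:}
Let $A$ denote a random matrix of $q$ rows. The state consists of matrices $\Sigma\succeq0$ and $G\succ0$, and a set $\mathcal A$ of retained values of $A$. Define
\[
K_A=\mathbf 1\{A\in\mathcal A\}\,A^\top(I+A\Sigma A^\top)^{-1}A,\qquad\bar K=\E K_A,\qquad S=G^{-1/2}(\bar K+\tau^2I)G^{-1/2}.
\]
Each level starts from $\Sigma=0$ and $G=(q+\tau^2)I$, with every $A$ retained. It maintains
\begin{align}
S\preceq I,\qquad\tr(G^{-1}K_A)\le H\quad\text{for all }A. \label{eq:inv}
\end{align}
The following vector $\varphi$ can be computed from $A$ and $Ax$:
\[
\varphi(x,A)=\frac{G^{-1/2}K_Ax}{\sqrt{x^\top K_Ax+\tau^2}},\qquad F(x)=\E_A\,\varphi\varphi^\top .
\]
By the Cauchy--Schwarz inequality, $\varphi\varphi^\top\preceq G^{-1/2}K_AG^{-1/2}$. Hence $\|\varphi\|^2\le H$ and $F(x)\preceq I$.

At level $t$, let $\varphi_h$ and $F_h$ refer to the final state of level $h<t$, and let $z_h$ be its center, a unit vector. Put
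\[
w_t(i)=\prod_{h<t}z_h^\top F_h(x_i)z_h\le1,\qquad M_t=\frac1N\sum_iw_t(i)F(x_i),
\]
and define $W_t$ and $w_t(\mathcal I)$ as before. If $A^{(h)}$ is the $h$--th learning batch of signal $i$, then $\prod_{h<t}\ip{z_h}{\varphi_h(x_i,A^{(h)})}^2$ has mean $w_t(i)$. Thus $S$, $\tr(\Sigma\bar K)$, $W_t$ and $M_t$ are expectations of computable functions of one draw, bounded by $q+1+H^d$. Before each move below we estimate them by sample means. By Hoeffding's inequality, $(nqH^d/\zeta)^C$ draws per estimate ensure that all estimates of a level are within $\zeta$ in norm, with probability at least $1/2$.

\medskip\noindent{\bf Covariance update:}
Repeat the first applicable move, until none applies. Hats denote estimates.
\begin{itemize}
\item[(a)] If $\lambda_{\min}(\widehat S)<1/4$, set $G\leftarrow G^{1/2}(\widehat S+\zeta I)G^{1/2}$. Then discard from $\mathcal A$ every $A$ with $\tr(G^{-1}K_A)>H$.
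\item[(b)] If the estimate of $\tr(\Sigma\bar K)$ exceeds $5r$, set $\Sigma\leftarrow\Sigma/2$ and $G\leftarrow2G$.
\item[(c)] If $\lambda_{\max}(\widehat M_t)>20\widehat W_t/r$, with unit eigenvector $v$, set $\Sigma\leftarrow\Sigma+ff^\top$, where $f=G^{-1/2}v/\sqrt H$.
\end{itemize}
The set $\mathcal A$ is stored as the list of tests made in (a). A trial is stopped if $G$ ceases to be positive definite or if a level makes more than $2rH\Lambda$ moves.

Suppose the estimates are accurate and $W_t\ge\gamma$. Move (a) preserves (\ref{eq:inv}) because $\widehat S+\zeta I\succeq S$. Move (b) preserves it because $K_A$ at most doubles, and move (c) because $K_A$ decreases. With $p_i=w_t(i)/(NW_t)$, consider
\[
\Phi=\sum_ip_i\,\E_A\log\Big(1+\frac{x_i^\top K_Ax_i}{\tau^2}\Big)+\frac1r\,\E_A\big[\mathbf 1\{A\in\mathcal A\}\log\det(I+A\Sigma A^\top)\big].
\]
It is nonnegative, starts at no more than $\Lambda$, and does not increase under (a).

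In (b), the first term rises by at most $\log2$. Applying $\log\frac{1+s}{1+s/2}\ge\frac s{2(1+s)}$ to the eigenvalues of $A\Sigma A^\top$ shows that the second term falls by at least $\tr(\Sigma\bar K)/(2r)\ge2$. So $\Phi$ falls by at least $1$.

In (c), (\ref{eq:inv}) gives $f^\top K_Af\le1$ and $f^\top\bar Kf\le1/H$. The new $K_A$ is $K_A-K_Aff^\top K_A/(1+f^\top K_Af)$. The first term therefore falls by at least $v^\top M_tv/(2HW_t)\ge8/(rH)$. The second rises by $r^{-1}\E\log(1+f^\top K_Af)\le1/(rH)$.

There are thus at most $\Lambda$ moves (b) and $rH\Lambda$ moves (c). Move (a) changes $\log\det G$ by at most $\log(1/4+\zeta)+2n\zeta\le-1$, since $n\zeta\le n/r^2<10^{-6}$. Move (b) raises it by $n\log2$, and $G\succeq\tau^2I$ throughout. So there are at most $2n\Lambda$ moves (a). By Markov's inequality, each discards a set of probability at most $n/H$. The level therefore ends normally, with
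\begin{align}
&P[A\notin\mathcal A]\le r/q,\qquad\tr(\Sigma\bar K)\le6r, \label{eq:final1}\\
&S\succeq I/5,\qquad\|M_t\|\le24W_t/r. \label{eq:final2}
\end{align}

\medskip\noindent{\bf Weight update:}
Draw an index $i$ with a batch $A$, and let $z_t=\varphi(x_i,A)/\|\varphi(x_i,A)\|$, or any unit vector if $\varphi=0$. By (\ref{eq:final2}), $W_{t+1}\le24W_t/r$.

Say that a final state \emph{serves} $i$ if it satisfies (\ref{eq:final1}) and $x_i^\top\bar Kx_i\le\tau^2$. Fix one of the subspaces, $U$. Let $\mathcal I$ index the signals in $U$ not served in earlier trials, and suppose $|\mathcal I|>\alpha N$. Let $\mathcal I'\subseteq\mathcal I$ index those not served by the current state, and put
\[
W'=w_t(\mathcal I'),\qquad M'=\frac1N\sum_{i\in\mathcal I'}w_t(i)F(x_i).
\]
For $i\in\mathcal I'$, let $s=x_i^\top\bar Kx_i>\tau^2$. By (\ref{eq:final2}), $x_i^\top Gx_i\le5(s+\tau^2)\le10s$. Let $e$ be the unit vector along $G^{1/2}x_i$. The function $s\mapsto s^2/(s+\tau^2)$ is convex, so Jensen's inequality gives
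\begin{align}
e^\top F(x_i)e=\frac1{x_i^\top Gx_i}\,\E\frac{(x_i^\top K_Ax_i)^2}{x_i^\top K_Ax_i+\tau^2}\ge\frac1{10s}\cdot\frac{s^2}{s+\tau^2}\ge\frac1{20}. \label{eq:jensen}
\end{align}
This step takes the place of an incoherence assumption. All these vectors $e$ lie in $G^{1/2}U$, which has dimension at most $k$. Hence $\|M'\|_F\ge W'/(20\sqrt k)$.

Suppose $W'>0$. Put $\lambda=\|M'\|_F/(2\sqrt n)$ and $Y_i=\varphi^\top M'\varphi-\lambda\|\varphi\|^2$, with $\varphi=\varphi(x_i,A)$. Since $\tr M'\le\sqrt n\|M'\|_F$,
\[
\frac1N\sum_{i\in\mathcal I'}w_t(i)\,\E Y_i=\|M'\|_F^2-\lambda\tr M'\ge\frac{W'^2}{800k}.
\]
Also $Y_i\le W'H$ and $w_t(i)\le1$. So a uniformly drawn index has $Y_i>0$ with probability at least $W'/(800kH)$. On that event,
\[
w_{t+1}(\mathcal I)\ge z_t^\top M'z_t\ge\lambda\ge\frac{W'}{40\sqrt{nk}} .
\]
Call level $t$ sound if the earlier levels of the trial had accurate estimates and
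\[
w_t(\mathcal I)\ge\alpha(80\sqrt{nk})^{1-t},\qquad W_t\le(24/r)^{t-1}.
\]
Level $1$ is sound, and level $d+1$ cannot be, because $r>1920\sqrt{nk}\,\alpha^{-1/d}$. At a sound level $t\le d$ we have $w_t(\mathcal I)\ge2\gamma$. If its estimates are accurate, there are two cases. Either $W'<w_t(\mathcal I)/2$, and at least $\gamma N$ members of $\mathcal I$ are served, or the next level is sound with probability at least $\gamma/(800kH)$.

A trial thus serves $\gamma N$ new indices with probability at least $p=(\gamma/(1600kH))^d$. Take $J=\lceil8\log(10L/\eta)/(\gamma p)\rceil$ trials. As in Proposition \ref{prop}, with probability at least $1-\eta/10$, at most $\eta N$ signals are never served.

The total number of draws is at most $(r\log(2/\delta)/\eta)^{O(d^2)}$. By (ii), the probability that some index is drawn twice is at most $\eta/10$. The assumption of fresh batches therefore costs at most $\eta/10$ in probability.

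\medskip\noindent{\bf Prediction:}
Let $B$ be the prediction batch of signal $i$. For each learned $\Sigma$, form the candidate
\[
\widehat x=\Sigma B^\top(I+B\Sigma B^\top)^{-1}Bx_i .
\]
Suppose the corresponding state serves $i$. Append a fresh row $a$ to $B$ to obtain $A$, and let $\Gamma=I+A\Sigma A^\top$. For $A\in\mathcal A$, the Schur complement formula gives
\[
x_i^\top K_Ax_i\ge(\Gamma^{-1})_{qq}\,\big(a^\top(x_i-\widehat x)\big)^2 .
\]
The numbers $1-(\Gamma^{-1})_{jj}$ are nonnegative, and on $\mathcal A$ they sum to $\tr(\Sigma K_A)$. The set $\mathcal A$ is invariant under row permutations. By (\ref{eq:final1}) and Markov's inequality,
\[
P\big[A\in\mathcal A,\ (\Gamma^{-1})_{qq}<\tfrac12\big]\le\frac{12r}q,\qquad P\big[x_i^\top K_Ax_i>\delta^2/2\big]\le\frac{2\tau^2}{\delta^2}=\frac rq .
\]
Adding $P[A\notin\mathcal A]$, this candidate has expected error at most $14r/q$.

Let $\widehat x_i$ be the candidate that misses the fewest validation measurements by more than $\delta$. There are at most $dJ\le N$ candidates. By the Chernoff bound, with probability at least $1-1/N$, the true and empirical errors of every candidate agree up to a factor $2$ and an additive term $O(\log N/q')$. A served signal therefore has
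\[
\E\operatorname{err}_i\le56r/q+O(\log N/q')+1/N\le\eta/2 .
\]
The expected average error is at most $\eta+\eta/10+\eta/10+\eta/2\le2\eta$.
\end{proof}

For example, let $k\le n^{1-c}$ and let $L$ and $\log(1/\delta)$ be polynomial in $n$. Take $\eta=n^{-c/8}$ and a sufficiently large constant $d$. Then polynomially many patches, with $O(n^{1-c/4})$ observed pixels each, suffice to restore all but an expected fraction $2n^{-c/8}$ of the pixels to accuracy $\delta$ in polynomial time. The theorem also covers nonuniform masks and rows drawn from any fixed pool.

\section{Conclusion}
\label{sec:conclusion}
Blind CS over a union of subspaces can be solved in polynomial time without incoherence, separation or a coefficient model. With subgaussian sensing, almost every signal is estimated nearly as well as if it were fully observed and the best dictionary were known. Under algebraic identifiability conditions, the dictionary itself is recovered. With arbitrary sensing rows, almost all unobserved measurements are restored to any precision.

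The results are theoretical. The constants and exponents are large, and the number of signals far exceeds what identifiability requires. The sensing matrices are assumed independent, which excludes overlapping patches that share one mask. We do not know whether the factor $L^{1/d}$ can be removed in polynomial time, or whether $\sqrt{nk}$ in Theorem \ref{thm:inpaint} can be replaced by a polynomial in $k$.

\end{document}
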